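# GLIMPSE: Approximate Mining of Small Frequent Subgraph Patterns from a Vanishing Fraction of a Graph

Claude

*Autonomous unpublished manuscript*

*Ex ungue leonem* ("the lion from its claw") — Latin proverb

## ABSTRACT

We show that frequent subgraph patterns of a fixed maximum size, over a fixed label set, can be mined from the subgraph induced by $o(n)$ random vertices of an arbitrary $n$-vertex graph. Our algorithm, GLIMPSE, sees no other edges and assumes nothing about degrees or density. Within any fixed additive error, it estimates the fractional vertex-disjoint packing frequency of every pattern. It also estimates all Minimum Node Image (MNI) frequencies in a graph obtained by deleting an arbitrarily small fraction of the vertices. Without the deletion, no algorithm can do so from such a sample.

The saving cannot be large. For one fixed labeled pattern, estimating the packing frequency within a small constant takes $n^2/(\log n)^{o(1)}$ queries, even with adaptive crawling. The query complexity of this task is therefore $o(n^2)$, yet it improves on $n^2$ by no power of $\log n$. These results concern information only: GLIMPSE takes exponential time and requires $n$ to be very large.

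**CCS CONCEPTS:** • Theory of computation → Sketching and sampling; • Information systems → Data mining.

**KEYWORDS:** Minimum Node Image, fractional packing, induced subgraph sampling, hypergraph containers, locally decodable codes

## 1 INTRODUCTION

Frequent Subgraph Pattern Mining (FSPM) asks for the small labeled graphs that occur often in one large graph. Occurrences overlap, so "often" is measured by an anti-monotone frequency. The MNI frequency [11] counts the vertices that can play each role in the pattern. The packing frequency [26] counts vertex-disjoint occurrences, fractionally.

Preti, De Francisci Morales, and Riondato [21] showed with MaNIACS that a small vertex sample approximates all MNI frequencies. One of their motivations is a network that cannot be inspected in full. However, MaNIACS tests each sampled vertex against the entire graph, and one such test may read almost every edge. Their theorem bounds the number of vertices tested, and leaves open the question behind that motivation:

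*Can frequent patterns be mined, with guarantees on every graph, while almost all of the graph stays unseen?*

The natural approach is to mine the subgraph induced by the sample. If each vertex is kept with probability $p$, a $k$-vertex occurrence survives with probability $p^k$. No rescaling corrects this loss, because some vertices lie in one occurrence and others in many. We show that the sample nevertheless contains the answer.

**Contributions.** Fix the maximum pattern size, the label set, and an additive error $\varepsilon$.

- For every $p>0$ and every sufficiently large graph, GLIMPSE estimates all packing frequencies from the induced sample alone. It also estimates all MNI frequencies of $G-X$, for a single set $X$ of at most $\varepsilon n$ vertices (Thm. 4.12). Thus $o(n)$ sampled vertices suffice, and so do $o(n+m)$ expected queries on a graph with $m$ edges.
- More generally, the fractional cover number of any hypergraph of bounded rank can be estimated within $\varepsilon n$ from the edges induced by $o(n)$ random vertices (Cor. 4.11).
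- For a fixed pattern and a small fixed $\varepsilon$, every adaptive algorithm for the packing frequency needs $n^2/(\log n)^{o(1)}$ queries. The MNI guarantee needs $\Omega(n^2/\log n)$ queries (Thm. 5.1). The first bound comes from locally decodable codes.

GLIMPSE is not a practical replacement for MaNIACS. Its running time is exponential, and we give no useful bound on the graph size at which its guarantee begins.

## 2 RELATED WORK

**Sampling for FSPM.** The closest work is [21]. Its guarantee concerns the MNI frequencies of $G$ itself, but it does not limit how much of $G$ is read. Mining a sampled subgraph has been studied experimentally [22, 28]. We know of no earlier method that achieves either guarantee of Thm. 4.12 for all patterns and all graphs with $o(n^2)$ queries.

**Estimation from induced samples.** Klusowski and Wu study motif counts [16] and connected components [17], with upper bounds that depend on the maximum degree. Subsampling preserves the value of certain relaxations under density assumptions [5]. Our problems contain support-size estimation, where $\Theta(n/\log n)$ samples are necessary and sufficient [25, 27]. We borrow extrapolation and moment matching from that literature.

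**Sublinear matching.** Bhattacharya, Kiss, and Saranurak [7] estimate the maximum matching size within $\varepsilon n$ using $n^{2-\Omega_\varepsilon(1)}$ adaptive queries. Through the bipartite double cover, this handles the packing frequency of a single edge. Theorem 5.1 shows that the polynomial saving does not extend to all patterns.

**Techniques.** Lemma 4.2 is a form of the sparsification lemma [15] and of hypergraph containers [4, 12, 23], arranged so that it can be evaluated on a sample. Containers have been used for testing dense instances [8, 14]. Lemma 4.1 adapts the encoding of minimal fragments from [3, 20]. The order of quantifiers in Lemma 4.4 follows the strong regularity lemma [1]. Random greedy algorithms are known to leave sparse residues [9], and Lemma 4.8 is a version of the known locality of covering programs [18]. The lower bound uses a variant of Špalek's dual polynomial [24], the duality between approximate degree and indistinguishability [10], and Efremenko's codes [13].

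## 3 PRELIMINARIES

### 3.1 Patterns and frequencies

Let $G=(V,E)$ be a simple graph on $n$ vertices, labeled from a finite set $L$. A *pattern* is a connected labeled graph on at most $k$ vertices. An *occurrence* of $P$ is a set $e\subseteq V$ such that $G[e]$ is isomorphic to $P$, labels included.

Let $O$ be an orbit of the automorphism group of $P$. The pair $(v,e)$ is a *rooted occurrence* of $O$ if some isomorphism from $G[e]$ to $P$ maps $v$ into $O$. The set of all such $v$ is $Z_G(O)$. The *MNI frequency* and the *packing frequency* are

$$f_G(P)=\frac1n\min_O|Z_G(O)|,\qquad g_G(P)=\frac1n\max\Big\{\sum_e x_e:\ x\ge0,\ \sum_{e\ni v}x_e\le1\ \ \forall v\Big\},$$

where $e$ ranges over the occurrences of $P$. We keep the denominator $n$ for $G-X$. Each $Z_G(O)$ meets every occurrence, and at most $|X|$ units of a packing meet $X$. Hence

$$g_G(P)-|X|/n\ \le\ g_{G-X}(P)\ \le\ f_{G-X}(P)\ \le\ f_G(P).\tag{1}$$

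### 3.2 Access to the graph

A *$p$-sample* of a set contains each element independently with probability $p$. GLIMPSE receives $V$, a $p$-sample $S$ of $V$, and $G[S]$. Our lower bounds allow adaptive label, degree, $i$-th neighbor, and adjacency queries. With these queries, $G[S]$ can be read at expected cost $O(p(n+|E|))$.

**Fact 1.** *From a $p$-sample $S$ one can generate independent samples, all contained in $S$, whose rates sum to at most $p$. In particular, one can generate a $(p/b)$-sample of $V\times[b]$ contained in $S\times[b]$.*

Indeed, the union of the desired samples has rate at most $p$. Thin $S$ to that rate and draw the samples conditionally on their union.

### 3.3 Hypergraphs and covers

Let $\Omega$ be a set of $N$ *points*, with known weights $w_v$ from a finite set $\Gamma\subset[0,1]$. Fix $r\ge2$. A *hypergraph* $\mathcal F$ is a family of nonempty subsets of $\Omega$, called *edges*, each of size at most $r$.

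We write $\mathcal F[A]$ for the edges inside $A$, $\mathcal F-X$ for the edges disjoint from $X$, and $\min\mathcal F$ for the inclusion-minimal edges. All three are hypergraphs on $\Omega$. A *cover* is a set meeting every edge. Let $\tau(\mathcal F)$ and $\tau_w(\mathcal F)$ be the minimum size and minimum weight of a cover. Define

$$\lambda(\mathcal F)=\min\big\{w\cdot x:\ x\in[0,1]^\Omega,\ \ x(A)\ge\tau(\mathcal F[A])\text{ whenever }|A|\le r\big\},$$

where $x(A)=\sum_{v\in A}x_v$. We say that $\mathcal G$ *refines* $\mathcal F$ if every edge of $\mathcal F$ contains an edge of $\mathcal G$. The definitions give the following.

**Fact 2.** *We have $\lambda\le\tau_w$, and neither quantity decreases under refinement.*

A procedure turning $\mathcal F$ into $\mathcal G$ is *$T$-local* if, with its guesses and coins fixed, $\mathcal G[A]$ is determined by $\mathcal F[A]$ for every $A\supseteq T$. A composition of local procedures is local for the union of their sets.

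A hypergraph is *$D$-flat* if $\sum_v\deg(v)^2\le DN$. Two points are adjacent if they share an edge. The *$t$-neighborhood* $\mathcal G_t(v)$ consists of the edges containing a point at distance less than $t$ from $v$. Its *type* is its isomorphism class, with root $v$ and with weights.

## 4 APPROXIMATE FSPM FROM AN INDUCED SAMPLE

We reduce both frequencies to finding a number between $\lambda(\mathcal F)$ and $\tau_w(\mathcal F)$, up to $\varepsilon N$. GLIMPSE lists refinements of $\mathcal F$, flattens each one, estimates its value, and returns the smallest estimate.

The main obstacle is a mismatch between two exponents. Sparsification gives $e^{\eta N}$ candidates with $DN$ edges, where $D$ grows as $\eta$ shrinks. Our estimator for such candidates fails with probability $e^{-c(D)N}$, and $c(D)$ may be far smaller than $\eta$. A union bound then fails. Section 4.1 makes the list as short as needed, at the cost of a small unknown exceptional set. Section 4.2 neutralizes that set without finding it.

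All constants may depend on $r$ and $\Gamma$, but never on $N$ or on the hypergraph. The proofs are in Appendix A.1.

### 4.1 A short list of nearly sparse refinements

**Lemma 4.1.** *Let $\mathcal L$ be a family of sets of size at most $r$, possibly including the empty set. Let $T$ be a $q$-sample, and let $M$ be the number of minimal members of $\{f\setminus T:f\in\mathcal L\}$. Then $\mathbb E M^2\le C_rq^{-2r}$, where $C_r$ depends only on $r$.*

A *sweep* has one round for each pair $(s,j)$. The outer loop runs over $s=r,\dots,2$ and the inner loop over $j=1,\dots,s$. Round $(s,j)$ draws a fresh $q_{s,j}$-sample $T$, takes a *guess* $\sigma\subseteq T$, and performs

$$\mathcal G\leftarrow\min\Big(\mathcal G\cup\{e\setminus b:\ e\in\mathcal G,\ |e|=s,\ b\subsetneq e,\ b\subseteq T,\ |b\cap\sigma|<j\}\Big).\tag{2}$$

For every guess, this is a $T$-local refinement. The intended guess is the intersection of $T$ with a nearly optimal cover.

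**Lemma 4.2.** *For all $\eta,\gamma\in(0,1)$ there are an integer $D$ and rates $q_{s,j}$, summing to at most $\eta$, with the following property. For every $\mathcal F$, with probability at least $1-\gamma$, some choice of guesses makes the sweep return $\mathcal G$ with $|\mathcal G|\le DN$ and $\tau_w(\mathcal G)\le\tau_w(\mathcal F)+\gamma N$.*

In a long sequence of sweeps, one sweep must change very little.

**Lemma 4.3.** *For every $\delta>0$ and every sequence of positive integers $D_1,D_2,\dots$ there is a $J$ with the following property. Suppose $\mathcal G_1,\dots,\mathcal G_J$ satisfy $\mathcal G_i=\min\mathcal G_i$ and $|\mathcal G_i|\le D_iN$, and each $\mathcal G_i$ with $i<J$ refines $\mathcal G_{i+1}$. Then $\mathcal G_{i+1}-X=\mathcal G_i-X$ for some $i<J$ and some $X$ with $|X|\le\delta N$.*

Call $\mathcal G$ *$(D,\delta)$-sparse* if $|\mathcal G-X|\le DN$ for some $X$ with $|X|\le\delta N$. The function $c$ in the next lemma may decay arbitrarily fast.

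**Lemma 4.4.** *Let $\varepsilon,\delta,p\in(0,1)$ and $c:\mathbb N\to(0,1)$. There are integers $J,D_1,\dots,D_J$ and a procedure, local for a $p$-sample, that produces lists $\mathsf L_1,\dots,\mathsf L_{J-1}$ of refinements of any $\mathcal F$. With probability at least $1-\varepsilon-o(1)$:*

1. *$|\mathsf L_i|\le e^{c(D_i)N/2}$ for every $i$;*
2. *for some $i$, some $\mathcal G\in\mathsf L_i$ is $(D_i,\delta)$-sparse and has $\tau_w(\mathcal G)\le\tau_w(\mathcal F)+\varepsilon N$.*

### 4.2 Neutralizing the exceptional set

The following procedure makes no guesses. Draw a $p$-sample $R$, and give each edge of $\mathcal G$ an independent uniform rank in $[0,1]$. Start with no *blocked* sets, and process the edges of rank at most $q$ in increasing order.

An edge $e$ *fires* if it contains no blocked set at its turn. If it fires and $e\subseteq R$, block every singleton of $e$. If it fires and $e\not\subseteq R$, block $e\setminus R$. The output $\mathcal G'$ consists of the blocked sets and the edges of $\mathcal G$ that contain none of them.

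**Lemma 4.5.** *The hypergraph $\mathcal G'$ is an $R$-local refinement of $\mathcal G$, and $\mathbb E|\mathcal G'|\le(r+1/q)p^{-r}N$. For every $X\subseteq\Omega$,*

$$\mathbb E\,\tau_w(\mathcal G')\le\tau_w(\mathcal G)+r\big(p^{-r}|X|+q|\mathcal G-X|\big).$$

The coefficient of $|X|$ does not involve $q$. This lets us choose $\delta$ before $D$.

**Lemma 4.6.** *For all $\varepsilon,p\in(0,1)$ there is a $\delta>0$ with the following property. For every $D$ there are a $D'$ and a randomized refinement $\mathrm{Flatten}_D$, local for a $p$-sample. On a $(D,\delta)$-sparse input, with probability at least $1-\varepsilon$, its output is $D'$-flat and $\tau_w$ increases by at most $\varepsilon N$.*

### 4.3 Estimating the value of a flat hypergraph

The existence of a small witness can be estimated with small bias, however the witnesses overlap. We write $\mathcal L[S]$ for the members of $\mathcal L$ inside $S$.

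**Lemma 4.7.** *For all $s\in\mathbb N$ and $p,\xi\in(0,1)$ there are a constant $B$ and a function $h$, with $|h|\le B$, such that every family $\mathcal L$ of sets of size at most $s$ satisfies*

$$\big|\mathbb E\,h(\mathcal L[S])-\mathbf 1[\mathcal L\ne\emptyset]\big|\le\xi\qquad\text{for a $p$-sample }S.$$

**Lemma 4.8.** *For all $\Delta$ and $\varepsilon>0$ there are a $t$ and a map $x$ from types to $[0,1]$ with the following property. For every $\mathcal G$, the vector $x_v=x(\mathcal G_t(v))$ is feasible for $\lambda(\mathcal G)$, and*

$$w\cdot x\le\lambda(\mathcal G)+\varepsilon N+|\{v:\deg(v)>\Delta\}|.$$

Wrong guesses may yield candidates that are not flat, so the estimator must avoid underestimates on every input.

**Lemma 4.9.** *For all $D$ and $\varepsilon,p\in(0,1)$ there are $c\in(0,1)$ and a statistic $\Phi_D\in\mathbb R\cup\{\infty\}$, computed from a $p$-sample $S$ and $\mathcal G[S]$, such that for large $N$:*

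1. *for every $\mathcal G$, $\Pr[\Phi_D<\lambda(\mathcal G)-\varepsilon N]\le e^{-cN}$;*
2. *for every $D$-flat $\mathcal G$, $\Pr[\Phi_D>\lambda(\mathcal G)+\varepsilon N]\le e^{-cN}$.*

### 4.4 GLIMPSE, the algorithm

Apply Lemmas 4.4, 4.6, and 4.9 with rate $p/3$ and error $\varepsilon/3$. First take $\delta$ and the map $D\mapsto D'$ from Lemma 4.6. Next let $c(D)$ be the constant of Lemma 4.9 for $D'$. Finally apply Lemma 4.4 with this $\delta$ and this function $c$.

> **Algorithm 1: the GLIMPSE estimator**
> **Input:** a $p$-sample $S$ of $\Omega$, and $\mathcal F[S]$
> 1. Generate independent $(p/3)$-samples $S_1,S_2,S_3\subseteq S$.
> 2. Use $S_1$ to form the lists $\mathsf L_i$.
> 3. For every $i$ and every $\mathcal G\in\mathsf L_i$, use $S_2$ to form $\mathcal G^*=\mathrm{Flatten}_{D_i}(\mathcal G)$, and evaluate $\Phi_{D_i'}$ on $\mathcal G^*[S_3]$.
> 4. Return the smallest value obtained.

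Each candidate is a hypergraph on all of $\Omega$. The algorithm computes only its restriction to $S$, which locality permits.

**Theorem 4.10.** *Fix $r,\Gamma,\varepsilon,p$. For large $N$ and every $\mathcal F$, with probability at least $1-\varepsilon$, Algorithm 1 returns a value in $[\lambda(\mathcal F)-\varepsilon N,\ \tau_w(\mathcal F)+\varepsilon N]$.*

Replacing each point by many copies closes the gap between the endpoints.

**Corollary 4.11.** *Fix $r,\Gamma,\varepsilon,p$. For large $N$ and every $\mathcal H$, the fractional cover number*

$$\tau^*_w(\mathcal H)=\min\{w\cdot y:\ y\in[0,1]^\Omega,\ y(e)\ge1\ \ \forall e\in\mathcal H\}$$

*can be estimated within $\varepsilon N$, with probability at least $1-\varepsilon$, from a $p$-sample $S$ and $\mathcal H[S]$.*

GLIMPSE applies this corollary to a bounded number of hypergraphs built from the occurrences in $G$.

**Theorem 4.12 (main theorem).** *For all $k$, finite $L$, and $\varepsilon,p\in(0,1)$ there is an $n_0$ such that the following holds for every labeled graph $G$ on $n\ge n_0$ vertices. From the subgraph induced by a $p$-sample, GLIMPSE computes numbers $\hat g(P)$ and $\hat f(P)$ such that, with probability at least $1-\varepsilon$:*

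1. *$|\hat g(P)-g_G(P)|\le\varepsilon$ for every pattern $P$;*
2. *there is one set $X\subseteq V$, with $|X|\le\varepsilon n$, such that $|\hat f(P)-f_{G-X}(P)|\le\varepsilon$ for every pattern $P$.*

Letting $p$ tend to zero slowly enough gives a sample of $o(n)$ vertices. To mine at threshold $\theta$, report the patterns whose estimate is at least $\theta-\varepsilon$. For the measure $g_G$, or for $f_{G-X}$, this returns every pattern of frequency at least $\theta$ and none below $\theta-2\varepsilon$.

The set $X$ cannot be omitted. The single-edge pattern has MNI frequency $1$ in a star and $0$ in an edgeless graph, and the two samples coincide unless the center is drawn.

## 5 LOWER BOUNDS

**Theorem 5.1.** *There are constants $\varepsilon_0,C>0$ and fixed labeled patterns $P_1,P_2$, with $P_1$ on six vertices, such that the following holds for large $n$. Consider adaptive algorithms that succeed with probability at least $2/3$ on every $n$-vertex graph with seven labels.*

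1. *Returning a value in $[g_G(P_1)-\varepsilon_0,\ f_G(P_1)+\varepsilon_0]$ requires $\Omega(n^2/\log n)$ queries.*
2. *Estimating $g_G(P_2)$ within $\varepsilon_0$ requires at least*
$$n^2\exp\!\big(-C\sqrt{\log\log n\cdot\log\log\log n}\,\big)=n^2/(\log n)^{o(1)}$$
*queries.*

By (1), part 1 applies to both guarantees of Thm. 4.12 when $\varepsilon\le\varepsilon_0/2$. By part 2, the sample size in Thm. 4.12 cannot in general be reduced to $n/(\log n)^a$ for any $a>0$.

The proof is in Appendix A.2. Part 2 is obtained as $\Omega(n^2/\log M)$, where $M$ is the length of a constant-query linear locally decodable code of dimension $\Theta(\log^2n)$ over a fixed finite field. An algorithm using $o(n^2/\log\log n)$ queries for every fixed pattern and error would therefore rule out such codes of polynomial length. To our knowledge that problem is open; see [2] for background.

## 6 CONCLUSIONS

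For bounded pattern size and a fixed label set, a vanishing induced sample determines all packing frequencies up to a small additive error. It also determines the MNI frequencies once a small set of vertices may be discarded. For packing frequencies, even adaptive access cannot save a power of $\log n$ in the worst case.

We have not determined the exact rate between $n^2/(\log n)^{o(1)}$ and $o(n^2)$. We also leave open whether the estimator can run in polynomial time.

## REFERENCES

[1] N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy. 2000. Efficient testing of large graphs. *Combinatorica* 20.

[2] O. Alrabiah, V. Guruswami, P. K. Kothari, and P. Manohar. 2023. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. In *STOC*.

[3] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. 2021. Improved bounds for the sunflower lemma. *Ann. Math.* 194.

[4] J. Balogh, R. Morris, and W. Samotij. 2015. Independent sets in hypergraphs. *J. AMS* 28.

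[5] B. Barak, M. Hardt, T. Holenstein, and D. Steurer. 2011. Subsampling mathematical relaxations and average-case complexity. In *SODA*.

[6] A. Beck. 2017. *First-Order Methods in Optimization*. SIAM.

[7] S. Bhattacharya, P. Kiss, and T. Saranurak. 2023. Dynamic $(1+\epsilon)$-approximate matching size in truly sublinear update time. In *FOCS*.

[8] E. Blais and C. Seth. 2023. Testing graph properties with the container method. In *FOCS*.

[9] G. Blelloch, J. Fineman, and J. Shun. 2012. Greedy sequential maximal independent set and matching are parallel on average. In *SPAA*.

[10] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. 2016. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*.

[11] B. Bringmann and S. Nijssen. 2008. What is frequent in a single graph? In *PAKDD*.

[12] M. Campos and W. Samotij. 2024. Towards an optimal hypergraph container lemma. Preprint.

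[13] K. Efremenko. 2012. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.* 41.

[14] E. Grigorescu, S. Nasa, and C. Seth. 2026. Testing the independent set property in hypergraphs. arXiv:2607.13011.

[15] R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *JCSS* 63.

[16] J. M. Klusowski and Y. Wu. 2018. Counting motifs with graph sampling. In *COLT*.

[17] J. M. Klusowski and Y. Wu. 2020. Estimating the number of connected components in a graph via subgraph sampling. *Bernoulli* 26.

[18] F. Kuhn, T. Moscibroda, and R. Wattenhofer. 2006. The price of being near-sighted. In *SODA*.

[19] N. Nisan and M. Szegedy. 1994. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

[20] J. Park and H. T. Pham. 2024. A proof of the Kahn–Kalai conjecture. *J. AMS* 37.

[21] G. Preti, G. De Francisci Morales, and M. Riondato. 2021. MaNIACS: Approximate mining of frequent subgraph patterns through sampling. In *KDD*.

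[22] S. Purohit, S. Choudhury, and L. B. Holder. 2017. Application-specific graph sampling for frequent subgraph mining and community detection. In *Big Data*.

[23] D. Saxton and A. Thomason. 2015. Hypergraph containers. *Invent. Math.* 201.

[24] R. Špalek. 2008. A dual polynomial for OR. arXiv:0803.4516.

[25] G. Valiant and P. Valiant. 2011. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*.

[26] Y. Wang and J. Ramon. 2012. An efficiently computable support measure for frequent subgraph pattern mining. In *ECML PKDD*.

[27] Y. Wu and P. Yang. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

[28] R. Zou and L. B. Holder. 2010. Frequent subgraph mining on a single large graph using sampling techniques. In *MLG*.

## A SUPPLEMENTARY MATERIAL

### A.1 Proofs for Section 4

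**Proof of Lemma 4.1.** Consider triples $(T,u,u')$ in which $u,u'$ are minimal members of $\{f\setminus T:f\in\mathcal L\}$. Put $U=u\cup u'$ and $Z=T\cup U$. The set $U$ is disjoint from $T$ and has at most $2r$ points. The probability of drawing $T$ is thus at most $q^{-2r}$ times that of drawing $Z$. It suffices to show that each $Z$ arises from at most $C_r$ triples.

Order $\mathcal L$ arbitrarily. Given $Z$, we reconstruct $U$ by growing a subset $K\subseteq U$ from the empty set. If $K\ne U$, we may assume $u\not\subseteq K$. Put $A=u\cap K$.

Let $f$ be the first member of $\mathcal L$ with $f\subseteq Z$ and $f\cap K=A$. One exists, because a member giving rise to $u$ qualifies. Then $A\subseteq f\setminus T\subseteq U$. Minimality of $u$ excludes $f\setminus T=A$, so $f$ contains a point of $U\setminus K$. Add it to $K$.

The set $f$ is determined by $Z$, $K$, and $A$, so each step has at most $r4^r$ choices. There are at most $2r$ steps. Finally, $U$ determines $T=Z\setminus U$ and leaves at most $16^r$ choices for $(u,u')$. ∎

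**Proof of Lemma 4.2.** Maintain a cover $Y$ of the current hypergraph, initially a minimum-weight cover of $\mathcal F$. In each round guess $\sigma=Y\cap T$. Afterwards, add to $Y$ one point of each new edge that misses it.

Just before round $(s,j)$, call an edge $e$ *settled* if $|e|>s$, or if $|e|=s$ and $|e\cap Y|<j$. We choose the rates in order, maintaining a constant $K$ such that the expected number of settled edges is at most $KN$. Initially $K=0$, since $Y$ is a cover. For the current round take

$$q=\min\Big\{\frac\eta{r^2},\ \frac{\gamma^2}{2^{r+1}r^2(K+1)}\Big\}.$$

Below, $\mathcal G$ and $Y$ denote their values before the round.

*Growth of the cover.* If $e\setminus b$ in (2) misses $Y$, then $\emptyset\ne e\cap Y=b\cap\sigma$. Thus $e$ is settled and $b$ is a nonempty subset of $T$. The expected number of points added to $Y$ is at most $2^rqKN\le\gamma^2N/(2r^2)$.

*The invariant.* The round creates only edges of size less than $s$. For $a\in Y$, let

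$$\mathcal L_a=\{e\setminus\{a\}:\ a\in e\in\mathcal G,\ |e|=s,\ |e\cap Y|\le j\}.$$

For $f\in\mathcal L_a$, the set $b=f\cap T$ is allowed in (2). So $(f\setminus T)\cup\{a\}$ is present before minimal edges are taken. If $f\cup\{a\}$ survives, then $f$ must be a minimal member of $\{f'\setminus T:f'\in\mathcal L_a\}$.

Every edge meets $Y$. By Lemma 4.1, in expectation at most $C_rq^{-2r}N$ edges with $|e|=s$ and $|e\cap Y|\le j$ survive. Enlarging $Y$ cannot increase this count. Hence $K+C_rq^{-2r}$ works for the next round. This includes the passage from $(s,s)$ to $(s-1,1)$, because $Y$ remains a cover.

There are at most $r^2$ rounds, so $Y$ gains at most $\gamma^2N/2$ points in expectation. With the final $K$, counting singletons as well gives $\mathbb E|\mathcal G|\le(K+1)N$. Markov's inequality finishes the proof with $D=\lceil2(K+1)/\gamma\rceil$. ∎

**Proof of Lemma 4.3.** Let $\mathcal U_i$ be the family of all sets containing an edge of $\mathcal G_i$. Then $\mathcal U_1\supseteq\mathcal U_2\supseteq\cdots$. We prove the following by induction on $s=0,\dots,r$.

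*Claim.* For every $F:\mathbb N\to\mathbb N$ with $F(i)>i$ there is a $J$ such that every chain of length $J$ has an index $i$, with $F(i)\le J$, and a set $X$, with $|X|\le s\delta N/r$, for which $\mathcal U_i$ and $\mathcal U_{F(i)}$ contain the same sets of size at most $s$ disjoint from $X$.

For $s=0$, take $i=1$ and $J=F(1)$. For the inductive step, put $K_i=\lceil rD_i/\delta\rceil$. Let $F'(i)$ be the result of applying $F$ to $i$ exactly $K_i$ times. The claim for $s-1$ and $F'$ gives $J$, $i$, and $X$.

Consider an $s$-set disjoint from $X$ that lies in $\mathcal U_i\setminus\mathcal U_{F'(i)}$. It must be an edge of $\mathcal G_i$. Otherwise it would contain a smaller edge, which belongs to $\mathcal U_{F'(i)}$ by induction. There are therefore at most $D_iN$ such sets.

Each of them leaves the family during exactly one of the $K_i$ steps $i,F(i),F(F(i)),\dots,F'(i)$. Some step loses at most $\delta N/r$ of them. Add one point from each set lost in that step to $X$. Smaller sets disjoint from $X$ do not change anywhere between $i$ and $F'(i)$, so this step proves the claim.

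Now take $s=r$ and $F(i)=i+1$. The two families have the same minimal members disjoint from $X$. These are the edges of $\mathcal G_i-X$ and of $\mathcal G_{i+1}-X$. ∎

**Proof of Lemma 4.4.** Put $\eta_1=p/2$ and $\gamma_i=\varepsilon2^{-i}$. Let $D_i$ come from Lemma 4.2 for $(\eta_i,\gamma_i)$, and set

$$\eta_{i+1}=\min\{\eta_i/2,\ c(D_i)/8\}.$$

This defines an infinite sequence $(D_i)$. Take $J$ from Lemma 4.3.

Starting from $\mathcal F$, run the sweeps in the order $J,J-1,\dots,1$. Their rates sum to at most $p$. Let $\mathsf L_i$ list the results of sweeps $J,\dots,i+1$ under all possible guesses. The rates of these sweeps sum to at most $c(D_i)/4$. With probability $1-o(1)$, their samples have total size at most $c(D_i)N/2$ for every $i$. This proves part 1.

Apply Lemma 4.2 successively. With probability at least $1-\varepsilon$, some guesses yield $\mathcal G_J,\dots,\mathcal G_1$ with $|\mathcal G_i|\le D_iN$ and $\tau_w(\mathcal G_i)\le\tau_w(\mathcal F)+\varepsilon N$. By Lemma 4.3, some $\mathcal G_{i+1}$ is $(D_i,\delta)$-sparse. It belongs to $\mathsf L_i$. ∎

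**Proof of Lemma 4.5.** Refinement is immediate. For $A\supseteq R$, blocked subsets of $A$ come only from edges inside $A$. Whether such an edge fires depends only on blocked subsets of $A$. This proves locality.

Let $\mathcal M(Z)$ be the greedy matching formed from the edges of $\mathcal G[Z]$ of rank at most $q$, in rank order. We claim that

$$e\text{ fires}\ \Longrightarrow\ e\in\mathcal M(R\cup e).$$

Suppose $e$ fires. No earlier edge $f\subseteq R\cup e$ with $f\not\subseteq R$ has fired, since it would have blocked a subset of $e$. Up to the turn of $e$, the blocked subsets of $R\cup e$ are therefore exactly the singletons of the fired edges inside it. The process on $R\cup e$ thus agrees with greedy matching through that turn, which proves the claim.

The set $R\cup e$ has the law of $R$ conditioned on $e\subseteq R$. Hence

$$\Pr[e\text{ fires}]\le p^{-r}\Pr[e\in\mathcal M(R)].$$

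A point lies in at most one edge of a matching, so it lies in at most $p^{-r}$ fired edges in expectation. Also, each edge fires with probability at most $q$. The expected number of fired edges is consequently at most $p^{-r}|X|+q|\mathcal G-X|$. Adding their points to a cover of $\mathcal G$ gives a cover of $\mathcal G'$, which proves the bound on $\tau_w$.

Taking $X=\Omega$ bounds the expected number of fired edges by $p^{-r}N$, and that of blocked sets by $rp^{-r}N$.

It remains to count the edges that contain no blocked set at the end. Let $E_e$ be the event that the process run without $e$ blocks no subset of $e$. It is independent of the rank of $e$. If $e$ ends with no blocked subset, then $E_e$ holds. If $E_e$ holds and $e$ has rank at most $q$, then $e$ fires. Thus $\Pr[E_e]\le\Pr[e\text{ fires}]/q$, and these edges number at most $p^{-r}N/q$ in expectation. ∎

**Proof of Lemma 4.6.** Put $\delta=\varepsilon^2(p/2)^r/(8r)$. Apply Lemma 4.5 with rate $p/2$ and $q=\varepsilon^2/(8rD)$. On a $(D,\delta)$-sparse input, $\tau_w$ increases by at most $\varepsilon^2N/4$ in expectation. Also $\mathbb E|\mathcal G'|\le KN$ for a constant $K$.

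Draw an independent sample $T$ of rate $q'=\min\{p/2,\ \varepsilon^2/(4+4rK)\}$, and output

$$\mathcal G^*=\min\big(\{e\setminus T:e\in\mathcal G',\ e\not\subseteq T\}\cup\{\{v\}:v\in T\}\big).$$

This is a $T$-local refinement. A cover of $\mathcal G'$ becomes a cover of $\mathcal G^*$ after adding $T$ and one point for each edge that meets $T$. The expected cost is at most $q'(1+rK)N\le\varepsilon^2N/4$.

Points of $T$ have degree $1$. For $v\notin T$, the edges of $\mathcal G^*$ through $v$ give distinct minimal members of $\{(e\setminus\{v\})\setminus T:v\in e\in\mathcal G'\}$. By Lemma 4.1, $\mathbb E\deg(v)^2\le1+C_r(q')^{-2r}$.

Apply Markov's inequality to $\sum_v\deg(v)^2$ and to the increase in $\tau_w$, which is nonnegative. The lemma follows with $D'=\lceil2(1+C_r(q')^{-2r})/\varepsilon\rceil$. ∎

**Proof of Lemma 4.7.** For every $\xi'>0$ there is a finitely supported signed measure $\mu$ on $(0,p]$ with

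$$\Big|\int(1-q)^d\,d\mu(q)-\mathbf 1[d=0]\Big|\le\xi'\qquad\text{for all integers }d\ge0.\tag{3}$$

To see this, suppose an $\ell^1$ sequence annihilates every sequence $((1-q)^d)_{d\ge0}$ with $0<q\le p$. Its power series vanishes on $[1-p,1)$, so it is zero. By Hahn–Banach, these sequences span a dense subspace of $c_0$, which gives (3).

Color the points independently and uniformly with $K=\lceil s^2/\xi\rceil$ colors. Retain each point of color $i$ independently with probability $q_i$. Call a set *rainbow* if its colors are distinct. Let $u_{\mathcal L}(q_1,\dots,q_K)$ be the probability that no rainbow member of $\mathcal L$ is fully retained. A fixed member fails to be rainbow with probability at most $\xi/2$, so

$$|u_{\mathcal L}(1,\dots,1)-\mathbf 1[\mathcal L=\emptyset]|\le\xi/2.$$

Condition on the coloring and on the retained points of colors other than $i$. The conditional probability is then either $0$ or $(1-q_i)^d$ for some $d$. If $\mu_i$ satisfies (3) with error $\xi_i$, integrating $q_i$ against $\mu_i$ therefore differs from setting $q_i=1$ by at most $\xi_i$.

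Choose the measures successively, with $\xi_i\prod_{j<i}\|\mu_j\|_1\le\xi/(2K)$. Telescoping gives

$$\Big|\int u_{\mathcal L}\,d\mu_1\cdots d\mu_K-u_{\mathcal L}(1,\dots,1)\Big|\le\xi/2.$$

Define $h(\mathcal L')=1-\int u_{\mathcal L'}(q_1/p,\dots,q_K/p)\,d\mu_1\cdots d\mu_K$. It is bounded by $B=1+\prod_i\|\mu_i\|_1$. The lemma follows because $\mathbb E\,u_{\mathcal L[S]}(q_1/p,\dots,q_K/p)=u_{\mathcal L}(q_1,\dots,q_K)$. ∎

**Proof of Lemma 4.8.** Set $x_v=1$ on $X=\{v:\deg(v)>\Delta\}$. We have $\tau(\mathcal G[A])\le|A\cap X|+\tau(\mathcal G[A\setminus X])$, and $\tau$ is additive over components. It thus suffices to satisfy the constraints for sets $A\subseteq\Omega\setminus X$, with $|A|\le r$, that are connected in $\mathcal G[A]$. Each point lies in at most $K=K(r,\Delta)$ such sets.

For these sets put $d_A(x)=\max\{0,\tau(\mathcal G[A])-x(A)\}$. On $[0,1]^{\Omega\setminus X}$ consider

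$$F(x)=w\cdot x+M\sum_Ad_A(x)^2.$$

This function is convex, its minimum is at most $\lambda(\mathcal G)$, and its gradient is $\beta$-Lipschitz for $\beta=2MrK$. After $t_0$ steps from $0$, projected gradient descent with step $1/\beta$ is within $\beta N/(2t_0)$ of the minimum [6, Ch. 10].

Replace each resulting $x_v$ by $\min\{1,x_v+\sum_{A\ni v}d_A\}$. Every constraint now holds, because either some point of $A$ gains at least $d_A$ or all its points equal $1$. Since $rd_A\le Md_A^2+r^2/(4M)$, the cost outside $X$ is at most

$$\lambda(\mathcal G)+\frac{MrKN}{t_0}+\frac{r^2KN}{4M}.$$

Choose $M$ and then $t_0$ so that the error is at most $\varepsilon N$. Every step is invariant under isomorphism and uses only information within distance $r$. The final $x_v$ therefore depends only on the type of $\mathcal G_t(v)$, for $t=r(t_0+2)$. ∎

**Proof of Lemma 4.9.** We obtain error $6\varepsilon N$, which suffices after rescaling.

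In a $D$-flat hypergraph, at most $\sqrt{|X|DN}$ edges meet a set $X$, by Cauchy–Schwarz. Iterating this bound gives the following.

$(*)$ For all $t$ and $\varepsilon'>0$ there is a $\xi>0$ such that, in any $D$-flat hypergraph, at most $\varepsilon'N$ points are within distance $t$ of any set of at most $\xi N$ points.

*A local proxy.* Take $\Delta\ge\sqrt{D/\varepsilon}$, and take $t$ and $x$ from Lemma 4.8. A $D$-flat hypergraph has at most $DN/(\Delta')^2$ points of degree above $\Delta'$. By $(*)$ with $\Delta'$ large, there is a fixed finite set $\mathcal T$ of types that includes the $t$-neighborhoods of all but $\varepsilon N$ points of any $D$-flat hypergraph. Define

$$\Theta(\mathcal G)=\sum_vw_v\Big(1-\sum_{U\in\mathcal T}(1-x(U))\,\mathbf 1[\mathcal G_t(v)\cong U]\Big).$$

This is the cost of $x$ after raising it to $1$ on the types outside $\mathcal T$. Hence $\Theta(\mathcal G)\ge\lambda(\mathcal G)$ always, and $\Theta(\mathcal G)\le\lambda(\mathcal G)+3\varepsilon N$ when $\mathcal G$ is $D$-flat.

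*The statistic.* If $U$ has $u$ edges, then $\mathbf 1[\mathcal G_t(v)\cong U]$ equals

$$\mathbf 1\big[\mathcal G_t(v)\text{ contains a rooted copy of }U\text{, or }|\mathcal G_t(v)|>u\big]-\mathbf 1\big[|\mathcal G_t(v)|>u\big].$$

Both events are preserved when edges are added. Each is witnessed by at most $u+1$ edges: a copy of $U$, or the $u+1$ edges closest to $v$.

For either event, let $\mathcal L$ consist of the sets $A\ni v$, with $|A|\le1+r(u+1)$, such that the event holds in $\mathcal G[A]$ and all of $A$ is within distance $t$ of $v$ in $\mathcal G[A]$. The event holds in $\mathcal G$ exactly when $\mathcal L\ne\emptyset$.

In $\Theta$, replace each such indicator by $h(\mathcal L[S])$, using Lemma 4.7 with error $\varepsilon/(2|\mathcal T|)$. Call the result $\Psi(\mathcal G,S)$. Then

$$|\mathbb E\Psi(\mathcal G,S)-\Theta(\mathcal G)|\le\varepsilon N.$$

The term of $\Psi$ for $v$ is bounded by a constant $B'$. It depends only on $(\mathcal G[S])_t(v)$ and on whether $v\in S$. Set $\Phi_D=\Psi(\mathcal G,S)$ if $\mathcal G[S]$ is $D$-flat, and $\Phi_D=\infty$ otherwise.

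*Concentration.* Take $\xi\le\varepsilon$ from $(*)$ for $\varepsilon'=\varepsilon/(2B')$, and put $H=\lceil2rD/(\xi p^r)\rceil$. Fix a maximal subfamily $\mathcal H\subseteq\mathcal G$ with all degrees at most $H$. Let $X$ be its set of points of degree exactly $H$. By maximality, $\mathcal G-X\subseteq\mathcal H$.

Suppose $|X|>\xi N$. Then $|\mathcal H|\ge2Dp^{-r}N$, so $\mathcal G$ is not $D$-flat and $\mathbb E|\mathcal H[S]|\ge2DN$. One point changes $|\mathcal H[S]|$ by at most $H$. By McDiarmid's inequality, $|\mathcal H[S]|>DN$ except with probability $e^{-2D^2N/H^2}$. In that event $\Phi_D=\infty$, as part 1 requires.

Suppose instead that $|X|\le\xi N$. All degrees in $\mathcal G-X$ are at most $H$, so one point changes $\Psi(\mathcal G-X,S)$ by at most a constant. McDiarmid's inequality gives

$$|\Psi(\mathcal G-X,S)-\Theta(\mathcal G-X)|\le2\varepsilon N$$

except with probability $e^{-cN}$. If $\mathcal G[S]$ is $D$-flat, then $(*)$ applied to $\mathcal G[S]$ also gives

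$$|\Psi(\mathcal G,S)-\Psi(\mathcal G-X,S)|\le\varepsilon N.$$

Finally, $\lambda(\mathcal G-X)\le\lambda(\mathcal G)\le\lambda(\mathcal G-X)+|X|$, where the second inequality comes from setting $x=1$ on $X$. Thus $\Phi_D\ge\lambda(\mathcal G)-4\varepsilon N$. If $\mathcal G$ is $D$-flat, so are $\mathcal G[S]$ and $\mathcal G-X$, and then $\Phi_D\le\lambda(\mathcal G)+6\varepsilon N$. ∎

**Proof of Theorem 4.10.** Condition on $S_1$, $S_2$, and the ranks. This fixes all the candidates $\mathcal G^*$, and $S_3$ is independent of them.

With probability at least $1-2\varepsilon/3-o(1)$, the lists have the sizes in Lemma 4.4 and some candidate from some $\mathsf L_i$ is $D_i'$-flat with $\tau_w(\mathcal G^*)\le\tau_w(\mathcal F)+2\varepsilon N/3$. Assume this event.

Every candidate has $\lambda(\mathcal G^*)\ge\lambda(\mathcal F)$. By Lemma 4.9, the probability that any estimate falls below $\lambda(\mathcal F)-\varepsilon N/3$ is at most

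$$\sum_{i<J}e^{c(D_i)N/2}e^{-c(D_i)N}=o(1).$$

With probability $1-o(1)$, the flat candidate has estimate at most $\lambda(\mathcal G^*)+\varepsilon N/3\le\tau_w(\mathcal F)+\varepsilon N$. ∎

**Proof of Corollary 4.11.** Put $b=\lceil2/\varepsilon\rceil$, and give $(v,i)\in\Omega\times[b]$ weight $w_v$. For each $e\in\mathcal H$, let $\mathcal F$ contain all subsets of $e\times[b]$ of size $(|e|-1)b+1$. Each projects onto all of $e$. By Fact 1, we can therefore observe $\mathcal F$ on a $(p/b)$-sample.

A set meets all these subsets exactly when it contains at least $b$ points of $e\times[b]$. Use rank bound $rb$ for $\mathcal F$. Any $x$ feasible for $\lambda(\mathcal F)$ then has $x(e\times[b])\ge b$, and averaging over copies gives $\lambda(\mathcal F)\ge b\tau_w^*(\mathcal H)$.

Conversely, take $\lceil by_v\rceil$ copies of each $v$, for an optimal $y$. This shows $\tau_w(\mathcal F)\le b\tau_w^*(\mathcal H)+N$. Apply Thm. 4.10 with error $\varepsilon/2$ and divide by $b$. ∎

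**Proof of Theorem 4.12.** We make a bounded number of calls to Cor. 4.11 on the same sample. We choose their parameters so that all succeed with total probability at least $1-\varepsilon$.

By duality, $n\,g_G(P)$ is the fractional cover number of the hypergraph of occurrences of $P$. Its edges inside $S$ are visible in $G[S]$. This proves part 1.

For part 2, given an orbit $O$ and $\Lambda\ge1$, define

$$\phi_\Lambda(O)=\frac1n\min\big\{z(V)+\Lambda\,y(V):\ y,z\in[0,1]^V,\ \ z_v+y(e)\ge1\text{ for all rooted occurrences }(v,e)\text{ of }O\big\}.$$

After division by $\Lambda$, this is a fractional cover problem on two copies of $V$, with rank at most $k+1$ and weights $1/\Lambda$ and $1$. Fact 1 and Cor. 4.11 let us estimate it to any fixed accuracy. Moreover, $\phi_\Lambda(O)$ lies in $[0,1]$ and is nondecreasing in $\Lambda$.

For any $X$, the indicators of $X$ and of $Z_{G-X}(O)$ form a feasible pair $(y,z)$. Hence

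$$|Z_{G-X}(O)|/n\ge\phi_\Lambda(O)-\Lambda|X|/n.\tag{4}$$

Conversely, take an optimal $(y,z)$ for a parameter $\Lambda'$, and put $X_O=\{u:y_u\ge\varepsilon/k\}$. Then $|X_O|\le kn/(\varepsilon\Lambda')$. If $X\supseteq X_O$, every $v\in Z_{G-X}(O)$ has $z_v\ge1-\varepsilon$. Therefore

$$|Z_{G-X}(O)|/n\le\phi_{\Lambda'}(O)+\varepsilon.\tag{5}$$

Let $a$ be the total number of orbits of all patterns. Put $\Lambda_j=(ak/\varepsilon^2)^j$ for $0\le j\le\lceil a/\varepsilon\rceil$, and estimate every $\phi_{\Lambda_j}(O)$ within $\varepsilon$.

The increments $\phi_{\Lambda_{j+1}}(O)-\phi_{\Lambda_j}(O)$ sum to at most $a$ over all $j$ and $O$. So for some $j$ they are all at most $\varepsilon$. The algorithm can therefore select a $j$ whose estimated increments are all at most $3\varepsilon$. Its true increments are at most $5\varepsilon$.

Let $X=\bigcup_OX_O$, with $\Lambda'=\Lambda_{j+1}$. Then $|X|\le\Lambda_j|X|\le\varepsilon n$. By (4) and (5), every orbit satisfies

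$$\phi_{\Lambda_j}(O)-\varepsilon\le|Z_{G-X}(O)|/n\le\phi_{\Lambda_j}(O)+6\varepsilon.$$

Let $\hat f(P)$ be the smallest estimate of $\phi_{\Lambda_j}(O)$ over the orbits of $P$. It is within $7\varepsilon$ of $f_{G-X}(P)$. Rescaling $\varepsilon$ completes the proof. ∎

### A.2 Proofs for Section 5

We use two published results.

**Fact 3 (Efremenko [13]).** *There are a finite field $\mathbb F$ and a constant $c_1>0$ with the following property. For every large $D$ there are vectors $u_1,\dots,u_M\in\mathbb F^D$, with $\ln M\le\exp(O(\sqrt{\log D\log\log D}))$, such that each $i\in[D]$ has at least $c_1M$ disjoint decoding triples. A decoding triple for $i$ is a set of three indices whose vectors have the $i$-th unit vector in their span.*

This is the usual matching form of Efremenko's linear code. Each query of its decoder is uniform, so the triples can be selected greedily.

**Fact 4 (see [19]).** *Suppose a real polynomial takes values in $[b_1,b_2]$ at $0,1,\dots,D$, and its derivative has absolute value at least $c$ somewhere in $[0,D]$. Then its degree is at least $\sqrt{cD/(c+b_2-b_1)}$.*

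**Lemma A.1.** *There are $c_0,C_0>0$ such that, for every $t\ge2$, there are distributions $\alpha_0,\alpha_1$ on $\{0,1\}^{t^2}$ that agree on every set of at most $t$ coordinates. Each has at most $C_0$ ones in expectation. The zero vector has probability $0$ under $\alpha_0$ and at least $c_0$ under $\alpha_1$.*

**Proof.** For $d\in\mathcal N=\{0,1,4,\dots,t^2\}\cup\{2,3\}$, put

$$\omega(d)=(t!)^2\Big/\prod_{d'\in\mathcal N\setminus\{d\}}(d-d').$$

By Lagrange interpolation, $\sum_d\omega(d)d^j=0$ for $0\le j\le t$. We have $|\omega(0)|=1/6$, and for $1\le i\le t$,

$$|\omega(i^2)|=\frac{2(t!)^2}{(t-i)!\,(t+i)!\,|(i^2-2)(i^2-3)|}=O(i^{-4}).$$

For $d\in\{2,3\}$, we have $|\omega(d)|=1/\big(d\prod_{j=1}^t|1-d/j^2|\big)=O(1)$. Thus $\sum_d(1+d)|\omega(d)|=O(1)$.

The positive and negative parts of $\omega$ have equal mass, at least $1/6$. Normalize each, draw $d$ from it, and choose a uniform vector with $d$ ones. The part containing $d=0$ defines $\alpha_1$, and the other defines $\alpha_0$. Given $d$, the probability of any assignment to at most $t$ coordinates is a polynomial in $d$ of degree at most $t$. The marginals therefore agree. ∎

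**The hiding graph.** The pattern $P_1$ has vertices $v,h_1,h_2,a,b,c$, with six distinct labels. Both $h_1$ and $h_2$ are adjacent to $v,a,c$, and $b$ is adjacent to $a,c$.

Let $\kappa$ be a large constant. Take $\ell$ vertices called *owners*, with $n/(40\kappa)\le\ell\le n/(20\kappa)$, and give them the label of $v$. Put $K=\lceil\sqrt{\kappa\ell}\rceil$. Identify the owners with points of $\mathbb Z_K^2$ by filling diagonals in turn, so that each row and column contains at most $\lceil\ell/K\rceil$ owners.

Add five classes $H_1,H_2,A,B,C$, each a copy of $\mathbb Z_K^2$, carrying the other five labels. Join $(s,u)\in H_i$ to:

- the owners $v$ with $v_i=s$;
- the vertices $a\in A$ with $a_i=u$;
- the vertices $c\in C$ with $c_i=s+u$.

Then $v,a,c$ have a common neighbor in each of $H_1,H_2$ exactly when $c=a+v$.

Each owner is *active* or *inactive*, according to a joint law specified later. It has $t^2$ *slots*, each carrying a bit, where $t=O(\log n)$. Given the activities, the owners draw their bit vectors independently: from $\alpha_1$ if active, and from $\alpha_0$ otherwise. An owner is *free* if all its bits are zero.

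Each slot of owner $v$ also receives an independent uniform *position* $(a,b)\in A\times B$. It *occupies* the pairs $ab$ and $bc$, where $c=a+v$. A pair in $A\times B$ or $B\times C$ is an edge exactly when a slot with bit $1$ occupies it. Each such slot creates an occurrence of $P_1$, called its *gadget*. Let $W$ be the number of pairs of these slots whose gadgets share a non-owner vertex.

To make degree and neighbor queries harmless, give every $x\in A\cup B\cup C$ a twin $x'$ with a seventh label. For each pair $xy$ as above, add $x'y'$ if $xy$ is an edge, and add $xy'$ and $x'y$ otherwise. All degrees are now fixed. Order the adjacency lists by the underlying pairs, so that any query is answered by the status of at most one pair. Pad the graph to $n$ vertices with isolated vertices of the seventh label.

We strengthen the oracle so that a query to a pair *reveals* every slot occupying it, with its identity, position, and bit. An owner is *exposed* if more than $t$ of its slots are revealed.

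**Lemma A.2.** *For large $n$, and any deterministic algorithm making at most $K^4/(2e^2t)$ queries:*

1. *At most $2W$ occurrences of $P_1$ are not gadgets, and $\Pr[W\le400C_0^2\ell/\kappa]\ge0.99$.*
2. *The set of exposed owners is stochastically dominated by an $e^{-t}$-sample of the owners.*
3. *A transcript has the same probability under any two activity laws that have the same marginal on its exposed owners.*

**Proof.** (1) An occurrence that is not a gadget takes $ab$ and $bc$ from different slots sharing $b$. Each such pair of slots accounts for at most two occurrences.

Two slots share their vertex in $A$, $B$, or $C$ with probability at most $3/K^2$. They share their vertex in $H_i$ with probability $1/K$ if their owners agree in coordinate $i$, and never otherwise. Slots of distinct owners thus contribute at most $3C_0^2\ell^2/K^2$ to $\mathbb EW$. Slots of the same owner contribute $O(\ell t^4/K)=o(\ell)$. So $\mathbb EW\le4C_0^2\ell/\kappa$, and Markov's inequality applies.

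(2) Fix all bits. For a given slot, each query tests exactly one of its $K^4$ positions. Given the history, the positions of the unrevealed slots are independent, and each is uniform over at least $K^4/2$ remaining values. The next query thus reveals them independently, each with probability at most $2/K^4$.

The revealed slots are consequently dominated by a sample of rate $\rho=1/(e^2t)$. In that sample, owners are exposed independently, each with probability at most $\binom{t^2}{t}\rho^t\le e^{-t}$.

(3) Positions are independent of bits. The probability of a transcript is therefore the probability that the positions are consistent with it, times the probability of its revealed bits. Given the activities, the second factor is a product over owners. By Lemma A.1, an unexposed owner's factor does not depend on its activity. ∎

**Proof of Theorem 5.1.** For each part we give two activity laws. Each graph distribution will, with probability at least $0.99-o(1)$, force the answer to its own side of a fixed threshold. A successful algorithm then distinguishes the laws with advantage at least $0.3$, and its coins can be fixed. We contradict this by showing that the transcript laws have total variation distance $o(1)$ when at most $K^4/(2e^2t)=\Theta(n^2/t)$ queries are made.

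*Part 1.* Put $t=\lceil2\ln n\rceil$, and make all owners inactive or all owners active. With probability $1-o(1)$ no owner is exposed. By Lemma A.2, the transcript laws are $o(1)$ apart.

If all owners are inactive, each has a gadget. Choose one per owner and discard one from each intersecting pair. This gives $n\,g_G(P_1)\ge\ell-W$.

If all owners are active, at least $c_0\ell/2$ are free with probability $1-o(1)$. The orbit of $v$ then gives $n\,f_G(P_1)\le(1-c_0/2)\ell+2W$. For large $\kappa$, the two bounds differ by at least $c_0\ell/4=\Omega(n)$. Part 1 follows.

*Part 2.* We build a *block* of owners from the code of Fact 3, whose dimension $D$ is chosen in Step 3.

**Step 1: a masked encoding.** For $z\in\{0,1\}^D$, let $Z\in\mathbb F^{D\times D}$ have diagonal $z$ and independent uniform entries elsewhere. Define $x_{jj'}=u_j^{\mathsf T}Zu_{j'}$ for $(j,j')\in[M]^2$.

The probability of any assignment to at most $d$ coordinates of $x$ is a real polynomial in $z$ of degree at most $d$. To see this, expand it in additive characters. Each term is a multiple of $\mathbb E\chi(\langle Y,Z\rangle)$, where $\chi$ is a fixed nontrivial character and $Y$ is a matrix of rank at most $d$. The expectation vanishes unless $Y$ is diagonal. A diagonal $Y$ has at most $d$ nonzero entries, so the term depends on at most $d$ coordinates of $z$.

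If $I,I'$ are among the disjoint decoding triples for $i$, then $z_i$ is a fixed linear combination of the nine coordinates of $x$ in $I\times I'$. A *literal* is a coordinate of $x$ together with a value in $\mathbb F$. It is *true* if the coordinate has that value. A *check* consists of nine literals, one on each coordinate of such a product, whose values make the combination nonzero.

There are at most $E=|\mathbb F|^9DM^2$ checks. If $z=0$, no check has all its literals true. If $z\ne0$, at least $c_1^2M^2$ disjoint checks do.

**Step 2: checks as cliques.** Create $R=18(9E)^2$ owners for each literal. They are active exactly when that literal is true. For each check, place $R/2$ disjoint $9$-cliques, each using one owner of each of its literals.

Choose the cliques greedily, so that the vertices of each new clique are at pairwise distance at least $3$ in the graph formed by the earlier cliques. This is possible because a ball of radius $2$ has at most $(9E)^2$ vertices, while more than $R/2$ owners of each literal are still unused by the current check. Two placed cliques then share no edge, and every triangle lies in one placed clique. Hence the placed cliques are the only $9$-cliques on the owners.

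The block has $\ell_0=|\mathbb F|M^2R$ owners. Since $D\le M$, we have $\ell_0=M^{O(1)}$. Define its *value* as the number of non-free owners plus the fractional packing number of the placed cliques whose owners are all free.

Exactly $\ell_0/|\mathbb F|$ owners are active, so the expectation of the first term does not depend on $z$. Write the expectation of the second as $\ell_0\psi(z)$. Only active owners can be free, and each is free independently with probability at least $c_0$. Therefore

$$\psi(0)=0,\qquad c_2\le\psi(z)\le1\quad(z\ne0),\qquad c_2=\frac{c_0^9c_1^2}{2|\mathbb F|}.$$

**Step 3: two indistinguishable laws.** Suppose a polynomial approximates $\psi$ within $c_2/4$. Averaging over permutations of $z$ gives a univariate polynomial of no larger degree. It lies in $[-1,2]$ at $0,\dots,D$ and rises by at least $c_2/2$ between $0$ and $1$. By Fact 4, its degree is at least $\sqrt{c_2D/8}$.

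Take $d=\lceil2\ln n\rceil$ and $D=\lceil8d^2/c_2\rceil+1$. No polynomial of degree at most $d$ then approximates $\psi$ within $c_2/4$. By linear programming duality, there are distributions $\pi_+,\pi_-$ on $\{0,1\}^D$ that agree on all such polynomials and satisfy

$$\mathbb E_{\pi_+}\psi-\mathbb E_{\pi_-}\psi\ge c_2/2.$$

Put $t=\lceil\ln\ell_0\rceil+1$. By Fact 3,

$$t\le\exp\!\big(O(\sqrt{\log\log n\cdot\log\log\log n})\big)=o(\log n),\tag{6}$$

so $\ell_0=n^{o(1)}$. Use $\lfloor n/(20\kappa\ell_0)\rfloor$ independent blocks as the owners of the hiding graph. Either every block draws its $z$ from $\pi_+$, or every block draws it from $\pi_-$.

By Lemma A.2, a given block has more than $d$ exposed owners with probability at most $(\ell_0e^{-t})^d\le n^{-2}$. By Step 1, the two activity laws agree on any set containing at most $d$ owners from each block. The transcript laws are thus $o(1)$ apart.

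By Hoeffding's inequality, the total value $\mathrm{val}$ of the blocks is within $o(\ell)$ of its mean with probability $1-o(1)$. The two means differ by at least $c_2\ell/2$.

**Step 4: the value as a packing frequency.** Obtain $P_2$ from $P_1$ by adding eight vertices that carry the label of $v$ and form a clique with $v$. For each owner $v$, add two private sets of vertices, in place of padding:

- eight vertices $Q_v$ with the owner label, forming a clique with $v$;
- five vertices $Y_v$, forming a copy of $P_1$ with $v$.

Join the $b$-vertex of $Y_v$ to all of $Q_v$. These additions are fixed, so they reveal nothing. For large $\kappa$ they fit within $n$ vertices.

The $9$-clique in an occurrence of $P_2$ is either a placed clique or some $Q_v\cup\{v\}$. In the second case, the other five vertices form a copy of $P_1$ with $v$. They are connected, so they lie either in $Y_v$ or in the five shared classes. They cannot lie in $Y_v$, because occurrences are induced.

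Give weight $1$ to the non-free owners and to the at most $2W$ further owners that lie in a copy of $P_1$ using the shared classes. Add an optimal fractional cover of the placed cliques whose owners are all free. This covers every occurrence of $P_2$, so $n\,g_G(P_2)\le\mathrm{val}+2W$.

Conversely, extend one gadget of each non-free owner $v$ by $Q_v$, and discard at most $W$ of these occurrences to make them disjoint. Take an optimal fractional packing of the all-free placed cliques, and extend each clique by $Y_v$ for one of its members $v$. Together these form a fractional packing, so $n\,g_G(P_2)\ge\mathrm{val}-W$.

For large $\kappa$, the two laws therefore separate $n\,g_G(P_2)$ by at least $c_2\ell/4=\Omega(n)$. Hence $\Omega(n^2/t)$ queries are necessary, and (6) gives part 2. ∎
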